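\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\im}{\mathrm{Im}}

\title{A Short Proof of the Length Bounds for Controllable Sequences of Switched Linear Systems with Invertible State Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mason and Girard proved that a controllable discrete-time switched linear system in $\R^n$ with invertible state matrices has a controllable switching sequence of length at most $n(n+1)/2$, and that this is optimal when at least $n$ modes are allowed. We give a simpler proof of their theorem. The upper bound comes from a short induction on the dimension of a subspace that the state has to leave, with no prior description of the reachable set. The lower bound comes from counting nonzero entries along one trajectory. The same arguments recover their Kalman-type criterion and rank-dependent bounds, and give the upper bound $2^n-1$ for controllable systems with arbitrary state matrices.
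\end{abstract}

\section{Introduction}

This paper concerns the switched linear control system
\begin{equation}\label{sys}
x_k=A_{i_k}x_{k-1}+B_{i_k}u_k,\qquad k\geq 1,
\end{equation}
in $\R^n$, where the controller selects both the input $u_k$ and the mode $i_k\in\{1,\dots,m\}$. A finite sequence of modes is called controllable if, with these modes fixed, the inputs can steer the origin to any prescribed final state. The question is how long a shortest such sequence can be.

The problem goes back to Conner and Stanford~\cite{SC,CS84,CS87}, who analyzed the reachable set and found that $n$ steps do not always suffice. Reachability criteria were developed in~\cite{GSL,JLL}, and the bound $n^2$ was obtained in~\cite{EB} for modes sharing one state matrix. For invertible matrices $A_i$, Mason and Girard~\cite{MG} established the bound $n(n+1)/2$ and showed that it is attained when $m\geq n$. They also report tight bounds, by Zhu and collaborators, on the related number of switchings (references 13 and 14 of~\cite{MG}, which we know only through that account).

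The proof in~\cite{MG}, the only one we know of the full theorem, starts from an increasing chain of subspaces $V_k$. It shows that the chain stabilizes, expresses its terms as sums of reachable spaces, and identifies its limit. A controllable sequence is then built in stages indexed by the chain, and its length is estimated by summation by parts. Tightness is obtained by following coordinate subspaces through an example and assigning weights to them. Here the chain and all the steps involving it are replaced by Lemma~\ref{exit}, whose proof looks at a single transition of~\eqref{sys}. For tightness we count how often each mode must be used to reach the one point $(1,\dots,1)$.

Several ingredients are borrowed. Enlarging a reachable space by adding a prefix is the idea of~\cite[Lemma~4]{MG}. Our example is a variant of the one in~\cite{MG}, which its authors trace to the work of Zhu and collaborators. The count $1+\dots+n$, and an extremal example made of adjacent transpositions, also occur in Rystsov's theorem on synchronizing automata with a sink~\cite{Rys}. Finally, bounds on the time needed to leave a subspace are folklore for products of matrices (see, e.g., \cite{PMJ}), and the operation $W\mapsto W\cap A^{-1}W$ used below is classical in geometric control~\cite{Won}.

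Section~\ref{sec:main} contains the complete proof of the main theorem of~\cite{MG}, and then deduces the Kalman-type criterion. The next two sections are further applications. In Section~\ref{sec:rank} we obtain the rank-dependent bounds of~\cite{MG} without the genericity lemma and change of coordinates used there. In Section~\ref{sec:deg} we drop invertibility and prove a bound depending only on $n$, whose existence was left open in~\cite{MG}. Section~\ref{sec:concl} lists what remains unsettled.

\medskip
\noindent{\bf Notations:} For a sequence of modes $\pi=i_1\cdots i_k$ we write $|\pi|=k$ and $A_\pi=A_{i_k}\cdots A_{i_1}$, which is the identity if $\pi$ is empty. The sequence $\sigma\pi$ is $\sigma$ followed by $\pi$. For a subspace $W$ and a possibly singular matrix $A$, we set $A^{-1}W=\{x\mid Ax\in W\}$. The first vector of the canonical basis is $e_1$.

\section{Shortest controllable sequences}\label{sec:main}

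Let $\cR(\pi)$ be the subspace of states to which the origin can be steered along $\pi$; these states are \emph{reachable in $|\pi|$ steps}. The union $\cR$ of all the spaces $\cR(\pi)$ is the \emph{reachable set}. The system is \emph{controllable} if $\cR=\R^n$, and the sequence $\pi$ is \emph{controllable} if $\cR(\pi)=\R^n$. By linearity, the states to which a point $x$ can be steered along $\pi$ form the set $A_\pi x+\cR(\pi)$. Hence
\begin{equation}\label{concat}
\cR(\sigma\pi)=A_\pi\cR(\sigma)+\cR(\pi).
\end{equation}

\subsection{Bounds on the minimal length}

The result to be proved is~\cite[Theorem~2]{MG}.

\begin{theorem}\label{main}
For systems~\eqref{sys} with invertible matrices $A_1,\dots,A_m$, the following hold.
\begin{itemize}
\item[1.] Every controllable system has a controllable sequence of length at most $\frac{n(n+1)}{2}$.
\item[2.] For all $n$ and $m$ there is a controllable system whose shortest controllable sequences have length exactly
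\begin{itemize}
\item[(a)] $n+\frac{m(m-1)}{2}$ when $m\leq n$,
\item[(b)] $\frac{n(n+1)}{2}$ when $m>n$.
\end{itemize}
\end{itemize}
\end{theorem}

Each item rests on one lemma. The first does not require invertibility.

\begin{lemma}\label{exit}
If a subspace $W$ does not contain $\cR$, then some state outside $W$ is reachable in at most $\dim W+1$ steps.
\end{lemma}

\begin{proof}
We use induction on $\dim W$. Some trajectory from the origin leaves $W$, so $A_ix+B_iu\notin W$ for some $x\in W$, mode $i$ and input $u$. If $B_iu\notin W$, as must happen when $W=\{0\}$, one step suffices. Otherwise $A_ix\notin W$, so $W'=W\cap A_i^{-1}W$ is a proper subspace of $W$. By induction some $y\notin W'$ is reachable in at most $\dim W$ steps, and $y$ or $A_iy$ lies outside $W$.
\end{proof}

\begin{lemma}\label{blocks}
For any positive integers $n_1,\dots,n_m$ with sum $n$, there is a controllable system~\eqref{sys} with scalar input and invertible matrices $A_k$ whose shortest controllable sequences have length $L=\sum_{k=1}^m k\,n_k$.
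\end{lemma}

\begin{proof}
Split the state into blocks of sizes $n_1,\dots,n_m$, and call the first entry of a block its \emph{head}. Mode $k$ first rotates block $k$ by
\[
(z_1,\dots,z_{n_k})\mapsto(z_{n_k},z_1,\dots,z_{n_k-1}).
\]
Then, if $k=1$, it adds the input to the head of block $1$; if $k\geq2$, it exchanges the heads of blocks $k-1$ and $k$. Thus each $A_k$ is a permutation matrix, $B_1=e_1$, and $B_k=0$ for $k\geq 2$.

\emph{At least $L$ steps are needed.} Consider the entries of blocks $k,\dots,m$. Mode $k$ raises the number of nonzero ones by at most one, and every other mode permutes these entries among themselves. To go from the origin to $(1,\dots,1)$, mode $k$ must therefore be used at least $n_k+\dots+n_m$ times. The sum of these numbers over $k$ is $L$.

\emph{$L$ steps suffice.} Suppose that blocks $1,\dots,k-1$ and the last entry of block $k$ are zero. Then the sequence $12\cdots k$ passes its input $u$ from head to head, and its only net effect is to change block $k$ by
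\[
(z_1,\dots,z_{n_k-1},0)\mapsto(u,z_1,\dots,z_{n_k-1}).
\]
So, when blocks $1,\dots,k$ are zero, $n_k$ repetitions of $12\cdots k$ write any prescribed vector into block $k$. Doing this for $k=m,m-1,\dots,1$ gives a controllable sequence of length $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
For Item~\textit{1}, let $\pi$ be a sequence with $d=\dim\cR(\pi)<n$. The subspace $W=A_\pi^{-1}\cR(\pi)$ also has dimension $d$, so Lemma~\ref{exit} gives a sequence $\sigma$ with $|\sigma|\leq d+1$ and $\cR(\sigma)\not\subseteq W$. By~\eqref{concat}, $\cR(\sigma\pi)$ strictly contains $\cR(\pi)$. Starting from the empty sequence and repeating this step, we meet each value of $d$ at most once. We end with a controllable sequence of length at most $1+2+\dots+n$.

For Item~\textit{2(a)}, apply Lemma~\ref{blocks} with $n_1=n-m+1$ and $n_2=\dots=n_m=1$, so that $L=n+\frac{m(m-1)}{2}$. For Item~\textit{2(b)}, take this system with $n$ modes and add $m-n$ copies of one mode.
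\end{proof}

Lemma~\ref{blocks} gives more than Item~\textit{2} asks for. For $m\leq n$, placing the large block last instead of first yields
\begin{equation}\label{better}
L=mn-\frac{m(m-1)}{2},
\end{equation}
which exceeds the value in Item~\textit{2(a)} by $(m-1)(n-m)$. In~\cite[Section~4]{MG} the length~\eqref{better} is obtained with singular matrices; we see that permutation matrices are enough.

\begin{example}\label{ex}
For $(n_1,n_2)=(1,2)$ the two modes are $(a,b,c)\mapsto(a+u,b,c)$ and $(a,b,c)\mapsto(c,a,b)$. The sequence $12121$, with inputs $u,v,w$, produces
\[
(u,0,0),\quad(0,u,0),\quad(v,u,0),\quad(0,v,u),\quad(w,v,u).
\]
It is a shortest controllable sequence, since reaching $(1,1,1)$ takes three uses of mode $1$ and two of mode $2$. Another system with $n=3$ and $m=2$ needs six steps~\cite[Example~1]{MG}, so~\eqref{better} is not always the largest possible value.
\end{example}

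\begin{remark}
As noted in~\cite{MG}, Item~1 remains true if one only assumes $\im(A_i)+\im(B_i)=\R^n$ for every $i$. The proof above covers this case directly. Each map $(x,u)\mapsto A_ix+B_iu$ is then onto, so $\im(A_\pi)+\cR(\pi)=\R^n$. Thus $A_\pi$ induces a surjection from $\R^n$ to $\R^n/\cR(\pi)$, and its kernel $W$ again has dimension $d$.
\end{remark}

\subsection{Description of the reachable set}

The Kalman-type criterion~\cite[Theorem~1]{MG} was not needed above, and it now follows in a few lines. Put $V_1=\sum_i\im(B_i)$ and $V_{k+1}=V_k+\sum_iA_iV_k$, that is,
\[
V_k=\mathrm{span}\{A_\pi b\mid |\pi|<k,\ b\in\im(B_i)\text{ for some }i\}.
\]

\begin{theorem}\label{kalman}
If the matrices $A_i$ are invertible, then $\cR=V_k$ for every $k\geq n$. In particular, the system is controllable exactly when $V_n=\R^n$.
\end{theorem}

\begin{proof}
The enlargement step in the proof of Item~\textit{1} applies whenever $d<\dim\mathrm{span}(\cR)$. Hence $\cR(\pi)=\mathrm{span}(\cR)$ for some $\pi$, and $\cR$ is a subspace. By linearity, $V_k$ is the span of the states reachable in at most $k$ steps, so $V_n\subseteq V_k\subseteq\cR$ for $k\geq n$. If $V_n\neq\cR$, then $\dim V_n<n$, and Lemma~\ref{exit} gives a state outside $V_n$ that is reachable in at most $n$ steps, a contradiction.
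\end{proof}

\section{Bounds depending on the rank}\label{sec:rank}

Consider the controllable systems in $\R^n$ with $m$ modes and invertible matrices $A_i$. Following~\cite{CS84,CS87,MG}, let $\mathcal B(n,r,m)$ be the largest length of a shortest controllable sequence when all the $B_i$ have rank $r$. Define $\bar{\mathcal B}(n,r,m)$ in the same way with ranks at least $r$.

\begin{theorem}\label{rank}
Let $1\leq r<n$ and $s=n-r$. Then
\begin{equation}\label{up}
\mathcal B(n,r,m)\leq\bar{\mathcal B}(n,r,m)\leq 1+\frac{s(s+1)}{2},
\end{equation}
with equalities if $m\geq s$. If $m\leq s$, then
\begin{equation}\label{low}
\mathcal B(n,r,m)\geq 1+ms-\frac{m(m-1)}{2}\geq 1+s+\frac{m(m-1)}{2}.
\end{equation}
\end{theorem}

Apart from the middle term in~\eqref{low}, this is~\cite[Theorem~3]{MG}. The proof uses the fact that the induction in Lemma~\ref{exit} can be stopped early.

\begin{lemma}\label{exit2}
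Let $\rho=\dim V_1$. If a subspace $W$ of dimension $d$ does not contain $\cR$, then some state outside $W$ is reachable in at most $\max\{1,d-\rho+2\}$ steps.
\end{lemma}

\begin{proof}
If $V_1\not\subseteq W$, one step suffices. Otherwise $d\geq\rho$, and we are in the second case of the proof of Lemma~\ref{exit}. By induction on $d$, the proper subspace $W'$ found there can be left in at most $d-\rho+1$ steps. Leaving $W$ takes at most one more.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{rank}]
The first inequality in~\eqref{up} holds by definition. For the second, start from a single mode, whose reachable space has dimension at least $r$. We claim that a nonempty sequence $\pi$ with $d=\dim\cR(\pi)<n$ can be replaced by one with a strictly larger reachable space and length at most $|\pi|+d-r+1$. Summing over $d=r,\dots,n-1$ then gives~\eqref{up}.

If $\rho>r$, add a prefix as in Theorem~\ref{main}; by Lemma~\ref{exit2}, length $d-r+1$ suffices. If $\rho=r$, every $B_i$ has image $V_1$, and we let the prefix replace the first mode. Write $\pi=i\tau$, so that $\cR(\pi)=A_\tau V_1+\cR(\tau)$. Lemma~\ref{exit2} gives $\sigma$ with $|\sigma|\leq d-r+2$ and $\cR(\sigma)\not\subseteq A_\tau^{-1}\cR(\pi)$. Since $\sigma$ is nonempty, $\cR(\sigma)\supseteq V_1$. By~\eqref{concat}, $\cR(\sigma\tau)$ strictly contains $\cR(\pi)$, and the claim follows.

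For~\eqref{low}, take the system $(A_k,B_k)$ of Lemma~\ref{blocks} in $\R^s$ with block sizes $1,\dots,1,s-m+1$, and delay its input by one step:
\[
y_j=y_{j-1}+u_j\in\R^r,\qquad z_j=A_{i_j}z_{j-1}+B_{i_j}e_1^\top y_{j-1}\in\R^s.
\]
The new state matrices are block triangular and invertible, and the new input matrices have rank $r$. From the origin we have $z_1=0$, while $y_1,y_2,\dots$ can be chosen freely. So the reachable space of the new system along $i\pi$ is $\R^r\times\cR(\pi)$, where $\cR(\pi)$ refers to the original system. With~\eqref{better}, this gives the first inequality in~\eqref{low}. The second amounts to $(m-1)(s-m)\geq0$.

For $m=s$ the bounds~\eqref{up} and~\eqref{low} coincide, and copying a mode extends the equalities to $m>s$.
\end{proof}

\section{The case of singular matrices}\label{sec:deg}

For arbitrary matrices $A_i$, the space $A_\pi^{-1}\cR(\pi)$ can be all of $\R^n$ even though $\pi$ is not controllable, and then no prefix helps. Lemma~\ref{exit} is still valid, and one application of it in a larger space gives the following bound.

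\begin{theorem}\label{deg}
Every controllable system~\eqref{sys}, with arbitrary matrices $A_i$, has a controllable sequence of length at most $2^n-1$.
\end{theorem}

\begin{proof}
Some controllable sequence exists, because $\R^n$ is not a countable union of proper subspaces (see also~\cite{SC,MG}).

Let $E=\bigoplus_{p=0}^n\Lambda^p\R^n$ be the exterior algebra and let $W=\bigoplus_{p<n}\Lambda^p\R^n$, so that $\dim W=2^n-1$. Extend $A_i$ to the algebra endomorphism $\hat A_i$ of $E$ with $\hat A_i1=1$. For each mode $i$ and each set $J$ of columns of $B_i$, define a linear map on $E$ by
\[
T_{i,J}\,\omega=\hat A_i\omega\wedge\bigwedge_{b\in J}b,
\]
where the columns are taken in a fixed order and the empty product is $1$. Then
\begin{equation}\label{wedge}
T_{i_k,J_k}\cdots T_{i_1,J_1}1=\bigwedge_{j=1}^k\ \bigwedge_{b\in J_j}A_{i_k}\cdots A_{i_{j+1}}b.
\end{equation}
The vectors $A_{i_k}\cdots A_{i_{j+1}}b$, for $1\leq j\leq k$ and $b$ a column of $B_{i_j}$, span $\cR(i_1\cdots i_k)$. So $i_1\cdots i_k$ is controllable if and only if $n$ of them are independent, that is, if and only if~\eqref{wedge} lies outside $W$ for some $J_1,\dots,J_k$.

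Consider the switched system in $E$ whose modes are the maps $T_{i,J}$, without input, and one extra mode $\omega\mapsto u\cdot1$ with scalar input $u$. Since a controllable sequence exists, this system can reach a state outside $W$. By Lemma~\ref{exit} it can do so in at most $2^n$ steps. Such a trajectory uses the extra mode, for otherwise it stays at zero. Its final state is thus a multiple of~\eqref{wedge}, where $k\leq2^n-1$ counts the steps after the last use of that mode. The corresponding sequence $i_1\cdots i_k$ is controllable.
\end{proof}

\section{Conclusion}\label{sec:concl}

The bound $n(n+1)/2$ for invertible state matrices reduces to one fact: a controllable system can leave any proper subspace of dimension $d$ within $d+1$ steps. Its tightness for $m\geq n$ is already visible in the time needed to reach a single state. We have not determined the worst-case length for $1<m<n$, where~\eqref{better} is only a lower bound. For singular matrices, we do not know whether $2^n-1$ can be replaced by a polynomial in $n$.

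\end{document}
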